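\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}{\medskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Conductance Peaks and the Orthogonal--Unitary Crossover from the Schr\"odinger Equation of a Weakly Disordered Ballistic Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The crossover between orthogonal and unitary symmetry is proved for a two-dimensional Schr\"odinger operator: a square torus of side $L$ with weak Gaussian white-noise disorder, cut off far below the wavelength, and an Aharonov--Bohm flux $\Phi$. The mean free path $\ell$ may lie anywhere in the ballistic range $(kL)^{\epsilon}\le \ell/L\le (kL)^{1-\epsilon}$. The Fermi wave number $k$ tends to infinity outside a vanishing fraction of values, with $\lambda=(\Phi/\Phi_0)\sqrt{k\ell}$ fixed. The levels, the phase rigidities and the wavefunctions at the point contacts of two randomly placed leads then converge jointly in distribution to those of the Pandey--Mehta ensemble, with transition parameter $\lambda$ and Bessel correlations between the channels. For this model, the random-matrix distributions of the single-particle Coulomb blockade peak heights follow.
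\end{abstract}

\maketitle

A quantum dot with tunnel contacts conducts through one resonance at a time, so each Coulomb blockade peak measures a single wavefunction. When the temperature lies between the resonance width and the mean level spacing $\Delta$, the peak height is proportional to \cite{Be}
\begin{equation}\label{g}
g=\frac{2}{\bar\Gamma}\,\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r}\,,\qquad
\Gamma^{l(r)}=\sum_{a\in l(r)}|\psi(\bx_a)|^2 .
\end{equation}
Here $\bx_a$ are the point contacts of the left (right) lead and $\bar\Gamma$ is the mean total width. Random matrix theory predicts the distribution of $g$ with and without time-reversal symmetry \cite{JSA}, and experiments agree with both predictions \cite{exp}.

Alhassid, Hormuzdiar and Whelan \cite{AHW} extended the theory to weak magnetic fields. Their calculation has three inputs. The wavefunctions are modelled by eigenvectors of the Pandey--Mehta ensemble \cite{PM}, the contacts are correlated through the Bessel function $J_0$, and the transition parameter is linear in the flux. These inputs are supported by billiard simulations \cite{AHW}, by semiclassical arguments \cite{BR}, by studies of disordered rings \cite{DM} and by the supersymmetric sigma model \cite{AIE,FE}. None of these arguments controls its errors.

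The rigorous results closest to this problem are of two kinds. Eisley and Zhang \cite{EZ} proved universality of the crossover for the eigenvalues of mean-field matrices, where an independent random matrix breaks the symmetry. For the lattice Anderson model without a field, quantum diffusion was proved in Ref.~\cite{BDH}, and delocalization and orthogonal level statistics in finite volume in Ref.~\cite{And}. We know of no proof of the crossover for a Schr\"odinger operator, for either the levels or the wavefunctions. The difficulty is that a flux brings no randomness with it. One has to show that the disorder turns a deterministic current operator into a Gaussian matrix, independent of the levels and of the amplitudes at the contacts.

Here we derive all three inputs from the Schr\"odinger equation. We set $\hbar=2m=1$ and $L=2\pi$, and normalize integrals over the torus by its area. The Hamiltonian is
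\begin{equation}\label{H}
H=(-i\partial_1+\theta)^2-\partial_2^2+V,\qquad
V(\bx)=\sigma\sum_{q\in\mathbb Z^2,\ |q|\le\Lambda}\xi_q\,e^{iq\cdot\bx},
\end{equation}
where $\theta=\Phi/\Phi_0$. The $\xi_q$ are standard complex Gaussians, independent except for $\xi_{-q}=\bar\xi_q$, and $\xi_0$ is a standard real Gaussian. The mean level spacing is $\Delta=1/\pi$. The golden-rule scattering rate is $2\gamma$ with $\gamma=\pi^2\sigma^2$, and we define $\ell=k/\gamma$. We fix $\epsilon>0$ and $\nu\ge60$, let $k_0\to\infty$, and take
\begin{equation}\label{regime}
k\in[k_0,2k_0],\qquad k_0^{\epsilon}\le\gamma\le k_0^{1-\epsilon},\qquad \Lambda=k_0^{\nu},
\end{equation}
with $\gamma$ depending on $k_0$ only. Up to the factors $k_0^\epsilon$, this allows every mean free path between the system size and the Heisenberg length.

The two leads are placed at independent uniform points $\bx^l,\bx^r$. Each has finitely many contacts $\bx_a=\bx^{l(r)}+\by_a/k$, with fixed $\by_a\in\mathbb R^2$. We put $M_{aa'}=J_0(|\by_a-\by_{a'}|)$ for contacts in the same lead and $M_{aa'}=0$ otherwise.

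By a \emph{system} we mean a self-adjoint operator $h$ together with vectors $v_a$. Its \emph{observables} are
\begin{equation}\label{obs}
\Tr f(h),\qquad \langle v_a,f(h)v_{a'}\rangle,\qquad \Tr f(h)\tilde f(h)^T,\qquad f,\tilde f\in C_c^\infty(\mathbb R).
\end{equation}
For the dot, $h=(H-k^2)/\Delta$ and $v_a$ is the delta function at $\bx_a$. The observables then record the levels, the products $\psi_j(\bx_a)\overline{\psi_j(\bx_{a'})}$, and the overlaps $|\int\psi_i\psi_j|^2$ \cite{Adam}. For $i=j$ the overlap is the phase rigidity \cite{LBB}. The Pandey--Mehta system is
\begin{equation}\label{PM}
h=\frac{\sqrt N}{\pi}\,S+i\lambda A,\qquad v_a=\sqrt N\,\phi_a .
\end{equation}
Here $S$ is an $N\times N$ GOE matrix and $A$ is an independent real antisymmetric Gaussian matrix. Such matrices will always have off-diagonal variance one. The $\phi_a$ are real vectors with Gram matrix $M$.

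\stm{Theorem}
\emph{Assume (\ref{regime}). There are exceptional subsets of $[k_0,2k_0]$, of measure $o(k_0)$, with the following property. Suppose that $k$ avoids them and that}
\begin{equation}\label{lambda}
\frac{\Phi}{\Phi_0}\sqrt{k\ell}\ \longrightarrow\ \lambda\in[0,\infty).
\end{equation}
\emph{Then every finite family of observables of the dot converges jointly in distribution. The limit is the $N\to\infty$ limit for the ensemble (\ref{PM}).}
\medskip

With $\mathcal N=\pi k^2$ occupied levels, the crossover flux is therefore $\Phi_{cr}/\Phi_0=(4\pi\mathcal N)^{-1/4}(L/\ell)^{1/2}$. As $\ell$ approaches $L$, this joins the $\mathcal N^{-1/4}$ law expected for a chaotic billiard \cite{BR,AHW}.

Define the shape parameter $r\in[0,1]$ of a wavefunction by $|\int\psi^2|=(1-r^2)/(1+r^2)$.

\stm{Corollary}
\emph{Under the same assumptions, the levels, marked with $r$, $g$ and the contact amplitudes up to a common phase, converge in distribution as a point process. The limit has unit density, and the amplitudes of a level are distributed as}
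\begin{equation}\label{ellipse}
\psi(\bx_a)=\frac{X_a+irY_a}{\sqrt{1+r^2}} .
\end{equation}
\emph{Here $X$, $Y$ and $r$ are independent, and $X,Y$ are real centered Gaussian vectors with covariance $M$. For $\lambda>0$, the variable $\tau=(r^{-1}-r)^2/4$ has the density}
\begin{equation}\label{Pr}
x e^{-x\tau}\left\{\phi+\left(\tau+1-x^{-1}\right)(1-\phi)\right\},\qquad
x=2\pi^2\lambda^2,\quad \phi=\int_0^1e^{-x(1-y^2)}dy .
\end{equation}

\pf The ensemble (\ref{PM}) has locally bounded limiting correlation functions and unit density \cite{PM}. Its limiting levels are thus simple, and the observables (\ref{obs}) determine the marks continuously. For this ensemble, (\ref{ellipse}) follows from orthogonal invariance \cite{AHW}. The law of $r$ was computed in Refs.~\cite{SI,FE}; we quote it in the form given in Ref.~\cite{AHW}.\done

The width and peak-height distributions of Ref.~\cite{AHW} are computed from (\ref{g}), (\ref{ellipse}) and (\ref{Pr}), so they hold for (\ref{H}). For $\lambda>0$ the limiting wavefunction is a mixture of Gaussian waves, and distant contacts are dependent through the common value of $r$, as predicted in Ref.~\cite{FE}.

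We now outline the proof of the theorem. Four momenta in a thin energy shell rarely add up to zero unless they form opposite pairs, a fact that goes back to Zygmund \cite{Zy} for a single circle. The potential therefore resembles a GOE matrix (Lemma 4). We exploit this by switching on the disorder gradually and following resolvents \cite{vSW} and their products \cite{CEH} along characteristics (Lemmas 5 and 6). A small part of the disorder can then be exchanged for a GOE matrix, as is done for band matrices \cite{XYYY} (Lemma 7). Gaussian eigenvector statistics are often obtained from the moment flow of Ref.~\cite{BY}. We show instead that nearby zero-field eigenfunctions can be rotated into each other without changing the law (Lemma 8). This gives the Gaussian matrix elements and their independence together.

Below, $\|\cdot\|$ is the operator or vector norm and $\|\cdot\|_n$ is the Schatten norm. The letters $c$ and $C$ denote small and large positive constants. We write $X\prec Y$ if, for all $\epsilon',C'>0$ and large $k$, $|X|\le k^{\epsilon'}Y$ outside an event of probability $k^{-C'}$. For matrices this is an inequality of forms.

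We begin with two general facts about distant levels. If a system acts on a real subspace, we extend $G=(h-i)^{-1}$ and $f(h)$ by zero. The \emph{distance} between two systems is $d=\|G-G'\|+\sum_a\|Gv_a-G'v'_a\|$. For small $d$, their observables differ by at most
\begin{equation}\label{dist}
C d\,\Big(1+\|G'\|_2^2+\sum_a\|G'v_a'\|^2\Big).
\end{equation}
Indeed, the Helffer--Sj\"ostrand formula gives $\|f(h)-f(h')\|\le Cd$. Both operators have rank $O(\|G'\|_2^2)$, by Weyl's inequality for singular values. Finally, $\langle v,f(h)v\rangle=\langle Gv,(1+h^2)f(h)Gv\rangle$.

A \emph{Gaussian system} has $h'=e+i\lambda A$, where $e$ is real diagonal and $\lambda$ is bounded. The components $(v'_a(l))_a$ of its vectors are real centered Gaussians with bounded covariance, independent for different $l$ and independent of $A$.

\stm{Lemma 1}
\emph{Let $(h',v')$ be a Gaussian system on the range of $P=1-Q$. Put $w=|e-i|^{-1/2}$ and $\mathsf L=2+\Tr w^2$. For any system $(h,v)$ let $G_Q=(QhQ-i)^{-1}Q$, $\Sigma=PhG_QhP$ and $\tilde v_a=PhG_Qv_a$. Let $\varepsilon$ be the largest of}
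\[
\|G_Q\|,\quad \|G_Qv_a\|,\quad \|G_QhP\|,\quad \|PhG_Q\|,\quad
\|w(PhP-\Sigma-h')w\|,\quad \|w(Pv_a-\tilde v_a-v'_a)\| .
\]
\emph{For $s\ge1$ the following holds outside an event of probability $C/s$. We have $\|G'\|_2+\|G'v'_a\|\le(s\mathsf L)^C$, and $d\le\varepsilon(s\mathsf L)^C$ provided this bound is at most one.}

\pf A centered Gaussian Hermitian matrix satisfies
\begin{equation}\label{four}
\EE\Tr X^4\le3\Tr(\EE X^2)^2 .
\end{equation}
For $w_\eta=|e-i\eta|^{-1/2}$ and $\eta=s\mathsf L^3$, this gives $\EE\|w_\eta Aw_\eta\|_4^4\le3/s$. When $\|\lambda w_\eta Aw_\eta\|\le1/2$, the Neumann series gives $(h'-i\eta)^{-1}=wY_\eta w$ with $\|Y_\eta\|\le2$. Any resolvent obeys
\begin{equation}\label{res}
G(z)=G(z')+(z-z')\,G(z')\big[1+(z-z')G(z)\big]G(z').
\end{equation}
Hence $G'=wYw$ with $\|Y\|\le C\eta^2$. Also $\EE\|wv'_a\|^2\le C\mathsf L$, and the first claim follows.

Let $G_P=(PhP-\Sigma-i)^{-1}$. A second Neumann series gives $\|w^{-1}(G_P-G')w^{-1}\|\le2\varepsilon\|Y\|^2$. The bound on $d$ now follows from the Schur formulas
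\[
G=(P-G_QhP)G_P(P-PhG_Q)+G_Q,\qquad Gv_a=(P-G_QhP)G_P(Pv_a-\tilde v_a)+G_Qv_a .
\]\done

\stm{Lemma 2}
\emph{Consider a Gaussian system with finitely many random levels $e_l$, independent of the Gaussian variables and of bounded mean density. Put $\varphi_R(y)=y/\max(y^2,R^2)$. Let $h_y$ be the restriction to the levels $|e_l|\le y$, shifted by the scalar $\lambda^2\sum_{|e_l|\le y}\varphi_R(e_l)$. Then the observables of $h_\infty$ and $h_R$ differ by $O(R^{-c})$ outside an event of probability $O(R^{-c})$, uniformly in the number of levels.}

\pf Fix a small $\alpha>0$. By Markov's inequality, with probability $1-O(R^{-\alpha/2})$ we have $\sum_{|e_l|\le y}(1+|e_l|)^{-1}\le y^\alpha$ for all $y=2^jR$. Apply Lemma 1 to $h=h_{2y}$ and $h'=h_y$, with $s=y^\alpha$. The shifts are $O(y^\alpha)$, the dimension is $O(y^{1+\alpha})$, and $\mathsf L=O(y^{2\alpha})$.

With probability $1-O(y^{-\alpha})$ the restriction of $A$ has norm at most $y^{1/2+\alpha}$. Then $\|G_Q\|\le2/y$ and
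\[
\Tr G_Q=\sum_{y<|e_l|\le2y}e_l^{-1}+O(y^{-1/2+2\alpha}).
\]
The block $PAQ$ is independent of $G_Q$ and of the vectors. So the entries of $\Sigma-\lambda^2\Tr G_Q$ and of $\tilde v_a$ have conditional rms $O(\|G_Q\|_2)$. Thus $d\le y^{-1/2+C\alpha}$ with probability $1-O(y^{-\alpha})$. Sum over $j$ and use (\ref{dist}).\done

Next we reduce $H$ to a finite matrix. Let $\Pi$ project on the plane waves with $|p|\le\Lambda_0=k_0^{30}$.

\stm{Lemma 3}
\emph{For a deterministic $b_0=O(\gamma\log k)$, the observables of $H$ and of $\Pi H\Pi-b_0$ differ by $o(1)$ in probability.}

\pf Write $H+k^2=F^{1/2}(1+X)F^{1/2}$, where $F=H-V+k^2$ is diagonal and $F_p\asymp|p|^2+k^2$. Put $Q=1-\Pi$. Since $\EE X^2\le C\gamma\log k\,F^{-1}$, Eq.~(\ref{four}) gives $\|X\|=o(1)$ and $\|QXQ\|\le k\Lambda_0^{-1/2}$ with probability $1-o(1)$. The matrix $\Pi XQX\Pi$ has the diagonal mean
\[
[b_0+O(\gamma\Lambda_0/\Lambda)]F^{-1},\qquad b_0=\sigma^2\sum_{\Lambda_0<|q|\le\Lambda}F_q^{-1}.
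\]
By Wick's rule, its fluctuation has rms Hilbert--Schmidt norm $O(\gamma\log k/\Lambda_0)$. By the Schur formula, the two resolvents at $-k^2$ differ by $O(\Lambda_0^{-1/2})$.

For $v$ independent of $V$ and $u=F^{-1}v$, we have
\[
(H+k^2)^{-1}v=u-(H+k^2)^{-1}Vu,\qquad \EE\|F^{-1/2}Vu\|^2\le C\gamma\log k\,\|u\|^2 .
\]
So the first vector has norm $O(\|u\|)$, and the same holds for the truncated operator. Apply this to the part of $v_a$ with $|p|>\Lambda_0^{1/4}$, and apply the norm bound to the rest. The two resolvents then map $v_a$ to vectors that differ by $O(\Lambda_0^{-1/4})$. Moving the spectral parameter to $k^2+i\Delta$ costs a factor $O(k^4)$, and the bracket in (\ref{dist}) is $O(k^2)$.\done

From now on all momenta satisfy $|p|\le\Lambda_0$. We write
\[
\Pi H\Pi-b_0-k^2=S+B-E,\qquad S=|p|^2+\sigma W,\qquad B=2\theta p_1 .
\]
The matrix $S$ is real symmetric as an operator on functions, and $B^T=-B$. The matrix $W$ is the compressed white noise without its zero mode. That mode is put in the energy $E=k^2+b_0-\theta^2-\sigma\xi_0$, which is independent of $S$ and spread over $\sigma\gg\Delta$. The covariance of $W$ is
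\begin{equation}\label{cov}
\EE\, W_{pq}W_{p'q'}=\delta_{pq'}\delta_{qp'}+\delta_{p,-p'}\delta_{q,-q'}+\cC(p,-q,p',-q') .
\end{equation}
The first two terms are those of the GOE. The tensor $\cC$ is the indicator that its four arguments sum to zero, minus the number of ways to split them into two opposite pairs. Accordingly $\EE\,WKW=\Tr K+K^T+\cC[K]$, and $\cC[K]=-2K$ if $K$ is diagonal and even in $p$. We write $|\cC|(\cdot,\cdot,\cdot,\cdot)$ for the four-linear form with coefficients $|\cC|$, and put
\[
\omega_p=\frac{1}{\big||p|^2-k^2\big|+\gamma},\qquad \mu_p=\sqrt\gamma\,\omega_p .
\]
The next lemma defines the exceptional set.

\stm{Lemma 4}
\emph{Let $\kappa=\epsilon/40$. For $k$ outside a set of measure $o(k_0)$ the following hold.}

(a) \emph{$\sum_p\omega_p\le\log^2k$.}

(b) \emph{Let $I\subset[k^2-\gamma k^\kappa,k^2+\gamma k^\kappa]$ be an interval of length at least $\gamma k^{-\kappa}$. For $|j|\le j_0$, where $j_0\to\infty$,}
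\[
\sum_{|p|^2\in I}e^{ij\arg p}=\pi|I|\,[\delta_{j0}+O(k^{-\kappa})].
\]

(c) \emph{$|\cC|(\mu,f_1,f_2,f_3)\le k^{-\kappa}$ if each $f_i$ is $\mu$ or the indicator of one point.}

\pf The sum in (a) has average $O(\log k)$ over $k$, so (a) follows from Markov's inequality.

For (b), take an even bump $f\ge0$ whose integer translates sum to one, and put $\delta=\gamma k_0^{-1-2\kappa}$. Poisson summation and the asymptotics of $J_j$ give
\[
\sum_pf\Big(\frac{|p|-k}{\delta}\Big)e^{ij\arg p}-2\pi k\delta\,\delta_{j0}
=\sum_{\pm}\sum_{n\in\mathbb Z^2\setminus0}a_\pm(n,k)\,e^{\pm2\pi ik|n|}.
\]
For all $m$ and $m'$, the amplitudes satisfy $|\partial_k^m a_\pm|\le C_{jmm'}k^{-m}\delta\,(k/|n|)^{1/2}(1+\delta|n|)^{-m'}$. Distinct lengths $|n|\le k^\kappa/\delta$ differ by at least $\delta k^{-\kappa}/2$, which exceeds $1/k$ by a power of $k$. In a smooth mean square over $k$, only equal lengths therefore contribute. Each occurs $k^{o(1)}$ times, so the mean square is at most $\delta k^{1+o(1)}$.

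A relative error above $k^{-\kappa}$ thus occurs for a fraction at most $k^{4\kappa+o(1)}/\gamma$ of the values of $k$. A union bound over $O(k^{3\kappa})$ translates of $f$ gives (b), if $j_0$ grows slowly enough.

For (c), let $\mathcal A_y=\{p:||p|^2-k^2|\le y\}$. Let $n(y)$ count the quadruples in $\mathcal A_y$ with zero sum and no opposite pair, and suppose first that $y\le k_0/100$. Such a quadruple is determined by the three sums of its first member with the others. Order these nonzero vectors so that $|q_1|\le|q_2|\le|q_3|$. Then $|q_i\cdot q_j|\le3y$ for $i\neq j$, and $k/2\le|q_3|\le3k$. Hence $q_1$ and $q_2$ lie within $0.06$ of the line perpendicular to $q_3$, and $|q_1||q_2|\le6y$.

Given $q_1$, there are $O(ky/|q_1|)$ choices of $q_3$ and then $O(y/|q_1|)$ choices of $q_2$. This gives $O(ky^2\log k)$ quadruples in all. Each is counted for a fraction $O(y/k^2)$ of the values of $k$. So we may assume $n(y)\le y^3k^{-1}\log^3k$ for all dyadic $y\in[\gamma,k_0/100]$.

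Let $\|f\|_*$ be the $L^4$ norm of the Fourier series with coefficients $f$. For these $y$, the last bound and (a) give $\|1_{\mathcal A_y}\|_*\le y^{1/2}\log^Ck$. For larger $y$, split $\mathcal A_y$ into annuli $\varrho\le|p|<\varrho+1$. Such an annulus meets its translate by $q$ in
\[
O\big(\varrho/(1+|q|)+[\varrho/(2\varrho+3-|q|)]^{1/2}\big)
\]
lattice points. It therefore has $O(\varrho^2\log k)$ zero-sum quadruples, and the triangle inequality gives $\|1_{\mathcal A_y}\|_*\le yk^{-1/2}\log^Ck$.

Summing over dyadic $y$, we get $\|\mu\|_*\le\log^Ck$. For $y_1\asymp\gamma k^{\epsilon/4}$, the part of $\mu$ outside $\mathcal A_{y_1}$ has norm at most $k^{-\epsilon/8}\log^Ck$. H\"older's inequality gives
\[
\beta:=|\cC|(\mu,\mu,\mu,\mu)\le\gamma^{-2}n(y_1)+C\sum_p\mu_p^4+k^{-\epsilon/8}\log^Ck\le k^{-\epsilon/9}.
\]
For $q\ne0$, separating the quadruples with opposite pairs gives $(\mu*\mu)(q)^2\le\beta_q+2\gamma^{-1}(\mu*\mu)(q)$, with $\sum_q\beta_q\le\beta$. Thus $(\mu*\mu)(q)\le\sqrt{\beta_q}+2/\gamma$. This proves (c) for two indicators at points with nonzero sum; if the sum is zero, the form is $O(1/\gamma)$. For one indicator, sum this bound against $\mu$, using $\sum\mu_p^2\le\log^2k$ and $\sum\mu_p\le\sqrt\gamma\log^2k$. For three indicators, use $\mu_p\le\gamma^{-1/2}$.\done

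We fix such a $k$. Put $D(\zeta)=(|p|^2-\zeta)^{-1}$ and $\chi=\Tr D(k^2+i\gamma)$, and let
\[
\mathcal Z=\{\zeta:\ |\re\zeta-k^2|\le\gamma\log^3k,\ \gamma/4\le\im\zeta\le4\gamma\}.
\]
By (a) and (b), $\im\Tr D=\pi^2+O(k^{-c})$ within $\gamma/8$ of $\mathcal Z$. By analyticity, $\Tr D=\chi+O(k^{-c})$ on $\mathcal Z$. Also $|\chi|\le2\log^2k$. On $\mathcal Z$ we have $|D_p|\le\omega_p\log^Ck$ and $\im D_p\le\mu_p^2\log^Ck$.

To switch on the disorder, let $S_s=|p|^2+W_s$, where $W_s$ is a Brownian motion with covariance (\ref{cov}). Thus $S=S_{\sigma^2}$. We also use a \emph{modified} process, whose increments are GOE after the time $\sigma^2-t$. Here $t$ is a small power of $k$, chosen below. Lemmas 5 and 6 hold for both processes, since the modification only removes $\cC$.

Fix any small $\epsilon_0>0$. Suppose that
\begin{equation}\label{dom}
\sigma^2/2\le T\le\sigma^2,\qquad |\re z-k^2|\le\gamma\log^2k,\qquad k^{\epsilon_0}\le\im z\le\gamma ,
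\end{equation}
and put $z_s=z+(T-s)\chi$ for $0\le s\le T$. The indices $a,a'$ now stand for plane waves or for delta functions at points, with $\mu_a=1$ for a point. The exponents $c$ below depend on $\epsilon$, but not on $\epsilon_0$ or $t$.

\stm{Lemma 5}
\emph{Let $G=(S_s-z_s)^{-1}$ and $\eta=\im z_s$. Uniformly in all the parameters, there is a random $\zeta=z_0+o(\gamma)$ such that}
\begin{equation}\label{ll}
|G_{aa'}-D(\zeta)_{aa'}|\prec\mu_a\mu_{a'}\,\eta^{-1/2},\qquad |\Tr G-\chi|\prec\eta^{-c}.
\end{equation}

\pf First let the spectral parameter start at a fixed $\zeta\in\mathcal Z$ and move with the random velocity $-\Tr G$, while its imaginary part $\eta$ is at least $k^{\epsilon_0}$. It\^o's formula gives
\begin{equation}\label{ito}
dG=-G\,dW\,G+G\,(G+\cC[G])\,G\,ds .
\end{equation}
Take $0<\epsilon_1<\min(\epsilon_0,\kappa)/5$. Stop when some $|G_{aa'}-D_{aa'}|$ reaches $k^{\epsilon_1}\mu_a\mu_{a'}\eta^{-1/2}$, or when $|\Tr(G-D)|$ reaches $k^{\epsilon_1}\eta^{-1/2}$. In this proof, $\lesssim$ allows powers of $\log k$.

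Before stopping we have $\im\Tr G\asymp1$, so $d\eta\asymp-ds$. The identity $GG^*=\im G/\eta$ gives $\|Ga\|^2\lesssim\mu_a^2/\eta$. Moreover,
\[
|G_{pa}|+|G_{ap}|\lesssim\eta^{-1/2}\mu_a\,(k^{\epsilon_1}\mu_p+\delta_{pa}).
\]
The GOE part of the quadratic variation of $G_{aa'}$ has rate $\lesssim\mu_a^2\mu_{a'}^2\eta^{-2}$. By Lemma 4(c) and $|\cC|\le2$, the remaining part has rate $\lesssim(1+k^{4\epsilon_1-\kappa})\mu_a^2\mu_{a'}^2\eta^{-2}$.

In the drift, write $\cC[G]=-2D+\cC[G-D]$. The term $G(G-2D)G$ contributes $\lesssim\mu_a\mu_{a'}\eta^{-2}$. By Lemma 4(c), the other term contributes $\lesssim k^{3\epsilon_1-\kappa}\mu_a\mu_{a'}\eta^{-3/2}$. For the trace, use $|(G^2)_{pq}|\lesssim\mu_p\mu_q/\eta$ in the same way. Its variation rate is $\lesssim\eta^{-2}$ and its drift is $\lesssim\eta^{-3/2}$.

Integrate, and apply the exponential martingale inequality on dyadic ranges of $\eta$. Outside an event of probability smaller than any power of $k$, the stopped bounds hold with $k^{\epsilon_1/2}$ in place of $k^{\epsilon_1}$, so stopping does not occur. Since $|\Tr G^2|\le\im\Tr G/\eta$, a characteristic depends on $\zeta$ with derivative at most $\im\zeta/\eta$. A net of polynomial size therefore makes the bounds uniform in $\zeta$ and in the points.

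Finally, let $\zeta(s)$ be the starting point of the random characteristic that passes through $z_s$ at time $s$. It is continuous in $s$, and $\zeta(0)=z_0$. While it lies in $\mathcal Z$, the trace bound gives $z_s=\zeta(s)-s\chi+o(\gamma)$, that is, $\zeta(s)=z_0+o(\gamma)$. Hence it never leaves $\mathcal Z$.\done

In particular, an interval near $E$ with length between $k^{2\epsilon_0}$ and $\gamma$ contains $\pi+o(1)$ levels of $S_T$ per unit length.

For products of resolvents we need a weight that dominates $|G|$. With $j$ running over $1\le2^j\le\gamma/\im z$, put
\[
\Omega=\omega+\sum_j\im\big(S_s-z_s-i(2^j-1)\im z\big)^{-1}.
\]
We claim that
\begin{gather}
|G|\prec\Omega,\qquad \|\Omega\|\prec\eta^{-1},\qquad \Tr\Omega\le\sup_\bx\Omega(\bx,\bx)\prec1,\label{Om}\\
\big\|(\Omega^{1/2})^{\otimes4}\cC\big\|_2+\big\|\Omega^{1/2}\cC[G]\Omega^{1/2}\big\|\prec k^{-c}\eta^{-1}.\label{small}
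\end{gather}
The last two bounds in (\ref{Om}) follow from the definition and Lemma 5.

For the first bound, note that $\EE\,WKW\le2\sup_\bx K(\bx,\bx)$ for $K\ge0$, for white noise and for the GOE. Let $w\ge0$ be independent of $W$. The matrix Gaussian inequality \cite{Tropp} and Gaussian concentration give
\begin{equation}\label{wWw}
\|wWw\|\prec\|w\|\sup_\bx w^2(\bx,\bx)^{1/2},\qquad \|wWw\|_2\prec\sup_\bx w^2(\bx,\bx).
\end{equation}
For $y\ge\gamma k^{\epsilon'}$, take $w=|D(k^2+iy)|^{1/2}$. The Neumann series then gives $\im(S_s-k^2-iy)^{-1}\le C\omega$. Summing over dyadic $y\le\Lambda_0^3$ gives $(|S_s-k^2|+\gamma)^{-1}\prec\omega$. This controls $|G|$ on the levels farther than $\gamma$ from $\re z_s$. The sum over $j$ controls it on the other levels.

For (\ref{small}), Lemma 5 gives $|\Omega_{pq}|\prec\eta^{-1/2}\mu_p(\mu_q+\delta_{pq})$. The square of the first norm is therefore
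\[
\prec\eta^{-2}\,|\cC|(\mu,\mu,\mu,\mu)\,\sup_{p,p',q,q'}|\cC|(\mu+\delta_p,\mu+\delta_{p'},\mu+\delta_q,\mu+\delta_{q'})\prec k^{-\kappa}\eta^{-2}.
\]
The same expression bounds $\|\Omega^{1/2}\cC[G-D]\Omega^{1/2}\|_2^2$. Since $\|\cC[D]\|\prec1/\gamma$, this proves (\ref{small}).

The next lemma carries the Drude formula down almost to the level spacing. It determines the transition parameter.

\stm{Lemma 6}
\emph{Assume (\ref{lambda}) and (\ref{dom}), and put $w=|S_T-z|^{-1/2}$. Then}
\begin{equation}\label{wBw}
\|wBw\|_2\prec1,\qquad \|wBw\|_4\prec(\im z)^{-c}.
\end{equation}
\emph{Suppose also that $T=\sigma^2$, $\im z=o(\gamma)$, and $z'$ satisfies (\ref{dom}) with $\im z'\asymp\im z$ and $|z-z'|\le C\im z$. Then, in probability,}
\begin{equation}\label{drude}
\Tr\big[\im(S_T-z)^{-1}B\,\im(S_T-z')^{-1}B\big]\to\pi^2\lambda^2 .
\end{equation}

\pf Consider $\mathcal L=\Tr F_1B\cdots F_nB$ with $n=2$ or $4$. Each $F_i$ is $\omega$, one of the resolvents in $\Omega$, the resolvent at $z'_s$, or an adjoint of these. By (\ref{Om}), $F_i=\Omega^{1/2}Y_i\Omega^{1/2}$ with $\|Y_i\|\prec1$. Put $\mathsf N=\|\Omega^{1/2}B\Omega^{1/2}\|_2$.

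Each resolvent obeys (\ref{ito}) with the additional drift $(\Tr G-\chi)G^2$. By (\ref{ll}) and (\ref{small}), these drifts contribute $\prec\eta^{-1-c}\mathsf N^n$ to that of $\mathcal L$.

Let $K=\Omega^{1/2}Z\Omega^{1/2}$ and $K'=\Omega^{1/2}Z'\Omega^{1/2}$, and average over a fresh copy of $W$. Equations (\ref{cov}), (\ref{Om}) and (\ref{small}) give
\[
\big|\EE\Tr(WK)\Tr(WK')\big|+\big|\EE\Tr(WKWK')-\Tr K\Tr K'\big|\prec\eta^{-1-c}\|Z\|_2\|Z'\|_2 .
\]
So the variation rate of $\mathcal L$ is $\prec\eta^{-1-c}\mathsf N^{2n}$.

The It\^o term between two resolvents $F_i,F_j$ has $K=F_iB\cdots BF_j$ and $K'=F_jB\cdots BF_i$. It remains to bound $\Tr K\Tr K'$. If either word contains a single $B$, its trace vanishes, because $F_iF_j$ is symmetric and $B$ is antisymmetric. Otherwise both words contain two, and the product is $\prec\eta^{-2}\mathsf N^4$. The total drift is thus $\prec\eta^{-1-c}\mathsf N^n$.

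At $s=0$ all the matrices are diagonal, and $\theta^2\le C\gamma/k^2$. Hence $\mathsf N\le\log^Ck$ at that time, and $\mathcal L\prec1/\gamma$ for $n=4$. Now $\mathsf N^2$ is a linear combination of $O(\log^2k)$ traces $\mathcal L$. Stopping when it has increased by one shows that $\mathsf N\prec1$ up to time $T$. Every $\mathcal L$ therefore changes by $\prec(\im z)^{-c/2}$. This proves (\ref{wBw}).

It also reduces (\ref{drude}) to its value at $s=0$. There $\im z_0=\gamma+o(\gamma)$ and $z'_0=z_0+o(\gamma)$. By the symmetry of the lattice and Lemma 4, that value is
\[
2\theta^2\sum_p|p|^2\,\im D_p(z_0)\im D_p(z_0')=2\theta^2k^2\cdot\pi\cdot\frac{\pi}{2\gamma}+o(1)=\pi^2\lambda^2+o(1).
\]\done

We can now exchange the last part of the disorder for a GOE matrix. Put $S'=S_{\sigma^2-t}$.

\stm{Lemma 7}
\emph{Let $t$ be a sufficiently small power of $k$. Let $\mathcal O$ be a function of finitely many observables of $(S+B-E)/\Delta$, bounded with its first two derivatives. Then the modification of $S$ changes $\EE\,\mathcal O$ by $o(1)$. For either process, the levels of $(S-E)/\Delta$ converge in distribution to the bulk GOE process of unit density.}

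\pf Condition on $S'$ and $E$. Put $G_0=(S'-E-it^2)^{-1}$ and $w=|G_0|^{1/2}$. Let $P_0=1-Q_0$ be either the identity or the spectral projection of $S'$ on $[E-\sigma,E+\sigma]$. Let $W'$ be a GOE matrix on its range, and put $b_1=\re\Tr Q_0G_0\prec1$. We interpolate through
\[
H_s=S'+B+\sqrt s\,W+\sqrt{t-s}\,W'-(t-s)b_1,\qquad 0\le s\le t .
\]
By (\ref{wWw}) and (\ref{wBw}), $w(H_s-S')w$ has norm at most $1/2$ and Hilbert--Schmidt norm at most $t^2$. The exceptional events are negligible, because all derivatives below have deterministic polynomial bounds. The Neumann series and (\ref{res}) give, for $|z-E|\le C$,
\[
(H_s-z)^{-1}=G_0+wZw,\qquad \|Z\|_2\le t^C/|\im z| .
\]
The transposed resolvent has the same form.

Write an observable $O$ by the Helffer--Sj\"ostrand formula, which absorbs the powers of $|\im z|^{-1}$. Recall that $\Tr w^2\prec1$ and $\|wv_a\|\prec1$. The first derivative of $O$ in a real symmetric direction $U$ is then $-\Tr UK$, where $K=wZw$ and $\|Z\|_1\le t^C$. Half the second derivative is $\Tr UG_0UK$ plus an integral of terms $\Tr U(wZw)U(wZ'w)$, with $\int\|Z\|_2\|Z'\|_2\le t^C$.

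Compute $d\,\EE\,\mathcal O/ds$ by Gaussian integration by parts. By (\ref{small}) and $\|w^2Q_0\|_2^2\prec1/\sigma$, the covariance tensors of $wWw$ and $wW'w$ differ by $\prec k^{-c}$ in Hilbert--Schmidt norm. So all terms are $\prec t^Ck^{-c}$, except those from $\Tr UG_0UK$ and from the shift. The former involve
\[
\EE\,WG_0W-\EE\,W'G_0W'=\Tr Q_0G_0+Q_0(\Tr P_0G_0+G_0)+\cC[G_0].
\]
The scalar $b_1$ cancels against the derivative of the shift. The rest, multiplied by $w$ on both sides, has norm $\prec t^2k^{-c}$. The total change of $\EE\,\mathcal O$ is thus at most $t^Ck^{-c}=o(1)$. Taking $P_0=1$ proves the first claim.

For the second claim, take $B=0$ and the other choice of $P_0$, of rank $n\asymp\sigma$. We use Theorem 2.2 of Landon, Sosoe and Yau \cite{LSY}, which gives the following. Let $U$ be a deterministic real symmetric $n\times n$ matrix of polynomially bounded norm. Suppose that $n^{-1}\im\Tr(U-x-i\eta)^{-1}\asymp1$ for $|x|\le\mathsf G$ and $\mathsf g\le\eta\le10$. Suppose also that, for some $\delta>0$,
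\[
n^{\delta-1}\le\mathsf g\le n^{-\delta},\qquad \mathsf G\le n^{-\delta},\qquad \mathsf g\,n^\delta\le\mathsf t\le\mathsf G^2n^{-\delta}.
\]
Then at any energy $|x|\le\mathsf G/2$, the correlation functions of $U+\sqrt{\mathsf t/n}\,W'$ converge to those of the GOE, after rescaling by the density of the free convolution.

By Lemma 5, this applies to $U=P_0(S'-E)/n$ with $\mathsf t=t/n$, $\mathsf g=\sqrt t/n$, $\mathsf G=n^{-1/10}$ and $x=tb_1/n$. The same lemma shows that the free convolution has density $\pi+o(1)$ there.\done

From now on $S=S'+\sqrt t\,W'$ is the modified matrix, with $W'$ a full GOE matrix. Let $m_1$ be a sufficiently small power of $t$, and $m_2$ a sufficiently small power of $m_1$. Put $u_0=\sqrt{m_2}$, and choose $\epsilon_0$ so that $k^{3\epsilon_0}\le u_0$. Let $P_i$ be the spectral projection of $S$ on $[E-m_i,E+m_i]$, and let $n_i\asymp m_i$ be its rank. The eigenvectors of $S$ are taken real, with independent random signs.

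\stm{Lemma 8}
\emph{Condition on $E$, $S'$, all eigenvalues of $S$, and the eigenvectors outside $P_1$. With probability $1-o(1)$, the law of the remaining eigenvectors is within $o(1)$, in total variation, of the uniform law on orthonormal bases of their span.}

\pf Given $S'$, the density of $S$ is proportional to $\exp[-\Tr(S-S')^2/4t]$. The conditional density of the basis $(\psi_j)$ relative to the uniform law is thus proportional to
\[
\exp\Big[\frac1{2t}\sum_j(E_j-E)\,\langle\psi_j,(S'-b)\psi_j\rangle\Big],
\]
for any real $b$. For every basis, the absolute value of the exponent is at most $Ct^{-1}m_1^{3/2}\|P_1(S'-b)P_1\|_2$. Since $S'=S-\sqrt tW'$, it suffices to show that, with probability $1-o(1)$,
\begin{equation}\label{que}
\min_b\|P_1(W'-b)P_1\|_2^2\le m_1t^{1-c}.
\end{equation}

Let $\eta=\sqrt t$. Up to $o(1)$ in total variation, $E$ is the sum of a copy $E'$ of itself and an independent uniform variable on $[-\eta,\eta]$. Put $G=(S-E'-i\eta)^{-1}$. Expand $W'=\sum_\alpha\xi_\alpha W_\alpha$ in independent real standard Gaussians, and put $U_\alpha=GW_\alpha G^*$. Integration by parts gives
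\[
\EE\Big\|\sum_\alpha(\xi_\alpha U_\alpha-\partial_\alpha U_\alpha)\Big\|_2^2
=\EE\sum_\alpha\|U_\alpha\|_2^2+\EE\sum_{\alpha,\beta}\Tr(\partial_\alpha U_\beta\,\partial_\beta U_\alpha).
\]
The matrix on the left is $G[W'+2\sqrt t\,\re(\Tr G+G)]G^*$.

For $j\ge2$ we have $\Tr|G|^j\prec\eta^{1-j}$. So the first sum on the right is $\prec\eta^{-2}$. The second sum is $t$ times a sum of products of traces, with six resolvents in each product and at least two in each trace. The only products with three traces are $(\Tr|G|^2)^2\Tr G^2$ and its conjugate. They are $\prec\eta^{-3-c}$, because (\ref{ll}) and Cauchy's estimate give $\Tr G^2\prec\eta^{-1-c}$. The other products are $\prec\eta^{-4}$. With $b=-2\sqrt t\,\re\Tr G$ we obtain
\[
\EE\|G(W'-b)G^*\|_2^2\le k^{o(1)}\big(\eta^{-2}+t\eta^{-3-c}\big).
\]
On the levels that can belong to $P_1$ we have $|G|\ge1/(3\eta)$. Given $S$ and $E'$, a pair of levels belongs to $P_1$ with probability at most $m_1/\eta$. The left side of (\ref{que}) therefore has mean at most $k^{o(1)}m_1(\eta+t\eta^{-c})$. Markov's inequality finishes the proof.\done

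\noindent\textit{Proof of the theorem.} By Lemmas 3 and 7 it suffices to treat the modified matrix. At a cost $o(1)$ in total variation, we may assume that the basis in Lemma 8 is exactly uniform. We measure energies from $E$ in units of $\Delta$, and denote the levels of $S$ by $e_l$. At the same cost, we may evaluate the observables around an independent uniform energy $u\in[-u_0,u_0]$.

We first identify the parameters. Put
\[
\lambda_1=\frac{\|P_1BP_1\|_2}{n_1},\qquad (M_1)_{aa'}=\frac{P_1(\bx_a,\bx_{a'})}{n_1}.
\]
Convergence of Poisson integrals to a constant implies vague convergence of positive measures to the corresponding multiple of Lebesgue measure. Apply this on the scale $m_1$ to the measure with weight $|B_{ij}|^2$ at $(e_i,e_j)$. Then (\ref{drude}) gives $\lambda_1\to\lambda$ in probability.

For two contacts in the same lead, Lemma 4(a,b) gives
\[
\sum_p\im D_p\,e^{ip\cdot(\by_a-\by_{a'})/k}\to\pi^2J_0(|\by_a-\by_{a'}|).
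\]
For contacts in different leads, the corresponding kernel has mean square $\sum_p(\im D_p)^2\to0$ over the positions of the leads. Changing $\zeta$ by $o(\gamma)$ changes these kernels by $o(1)$. Lemma 5 and polarization therefore give $M_1\to M$ in probability.

Next we show that $P_2BP_2$ and $P_2v_a$ are nearly Gaussian. Represent the eigenvectors in $P_2$ as the columns of $Z(Z^TZ)^{-1/2}$. Here $Z$ is an $n_1\times n_2$ standard Gaussian matrix with columns $Z_j$, so $\|Z^TZ/n_1-1\|\prec n_2n_1^{-1/2}$. Put $B_1=-iP_1BP_1$, which is real antisymmetric. Given $Z_1,\dots,Z_{j-1}$, the variables
\[
Z_i\cdot B_1Z_j/n_1\quad(i<j),\qquad Z_j\cdot P_1v_a/\sqrt{n_1}
\]
are jointly Gaussian. By (\ref{wBw}), $\|B_1\|\prec n_1^{1-c}$. Concentration of Gaussian linear and quadratic forms shows that their covariance differs from $\lambda_1^2\,1\oplus M_1$ by $\prec n_1^{-c}$ in each entry.

Generate these variables for $j=1,2,\dots$ by applying the square root of the covariance to a fresh standard Gaussian vector. Apply the square root of $\lambda_1^2\,1\oplus M_1$ to the same vector. This produces a Gaussian system with parameters $\lambda_1,M_1$, whose standardized variables are independent of the levels. In the eigenbasis of $S$, all entries of $P_2BP_2-i\lambda_1A$ and of $P_2v_a-v'_a$ are at most $m_2^Cm_1^{-c}\le m_2^{-1}$, with probability $1-o(1)$.

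We now eliminate the levels outside $P_2$. Put $Q=1-P_2$, $w=|S-im_2|^{-1/2}$ and $X=wBw$. By (\ref{wBw}), for $|z|\le Cu_0$ we have
\[
G_Q(z)=[Q(S+B)Q-z]^{-1}Q=wYw,\qquad \|Y\|\le C .
\]
Define $\Sigma(z)=P_2BG_QBP_2$ and $\tilde v_a=P_2BG_Qv_a$. We have $\|w\|\le m_2^{-1/2}$, $\|w^{-1}P_2\|\le Cm_2^{1/2}$ and $\|wv_a\|\prec1$. So the first four norms in Lemma 1 are $\prec m_2^{-c}$, and
\[
\|\Sigma\|_2\le Cm_2\|X\|_4^2\prec m_2^{1-c},\qquad \|\tilde v_a\|\prec m_2^{1/2-c}.
\]
Similarly, $\|X\|_2\prec1$ implies that the real number $b_2=\Tr\Sigma(0)/n_2$ is $\prec1$, and that $|\Tr\Sigma(z)/n_2-b_2|\prec u_0/m_2$.

The operators $\Sigma$ and the vectors $\tilde v_a$ do not depend on the basis inside $P_2$, which is uniform. In that basis, the entries of $\Sigma-\Tr\Sigma/n_2$ have rms $O(\|\Sigma\|_2/n_2)$, and those of $\tilde v_a$ have rms $\|\tilde v_a\|/\sqrt{n_2}$. Both are $\prec m_2^{-c}$.

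Fix a large $R$ and put
\[
b(u)=\lambda_1^2\sum_{l\in P_2}\varphi_R(e_l-u),\qquad u'=u-b(u)-b_2 .
\]
Apply Lemma 1 to
\[
h=S+B-u',\qquad h'=\operatorname{diag}(e_l-u)+b(u)+i\lambda_1A .
\]
Intervals of length $2u_0$ contain $O(u_0)$ levels, so the points $e_l-u$ have bounded mean density. Hence $|b(u)|$ and $\mathsf L$ are at most $\log^Ck$ with probability $1-o(1)$. The preceding estimates then give $\varepsilon\le m_2^{-c}$. Taking $s=\log k$, we find that the observables of $h$ and $h'$ differ by $o(1)$ in probability.

By Lemma 2, the observables of $h'$ are within $O(R^{-c})$ of those of its truncation $h_R$, outside an event of probability $O(R^{-c})$. By Lemma 7, $h_R$ converges in distribution as $k\to\infty$. Its limit $h_R^{\rm lim}$ is built from the bulk GOE levels in $[-R,R]$, with the parameters $\lambda$ and $M$.

It remains to undo the change from $u$ to $u'$. The bound on the level counts gives
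\[
\sup|b|+\int_{-u_0}^{u_0}|b'(u)|\,du\le Cu_0/R+o(u_0).
\]
Fix the Hamiltonian, and regard $\mathcal O$ as a function of the reference energy. The integral of $\mathcal O(u')(1-b'(u))$ over $u$ equals the integral of $\mathcal O$ between the images of $\pm u_0$. So the averages of $\mathcal O(u)$ and $\mathcal O(u')$ differ by $O(1/R)+o(1)$. We have shown that
\begin{equation}\label{final}
\limsup_{k\to\infty}\big|\EE\,\mathcal O(\text{dot})-\EE\,\mathcal O(h_R^{\rm lim})\big|\le CR^{-c}.
\end{equation}

Finally consider the ensemble (\ref{PM}) in the eigenbasis of its real part. It is a Gaussian system, up to a linear recombination of the $v_a$ that tends to the identity, and its levels have bounded mean density. The number of levels in $[0,y]$ has variance $O(1+y)$. Indeed, this holds for the determinantal GUE, whose levels are every second point of two superposed independent GOE spectra \cite{FR}. By symmetry, $\sum_l\varphi_R(e_l)$ has mean zero, and its rms is at most
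\[
C\int_0^\infty|\varphi_R'(y)|\sqrt{1+y}\,dy=O(R^{-1/2}).
\]
The shift in Lemma 2 is therefore negligible. As $N\to\infty$, the law of the observables comes within $O(R^{-c})$ of that for $h_R^{\rm lim}$ in the Prokhorov metric. Since $R$ is arbitrary, these laws converge. By (\ref{final}), the dot has the same limit.\done

In conclusion, the random-matrix description of levels, wavefunctions and conductance peaks in a weak flux is asymptotically exact for the torus (\ref{H}) in the regime (\ref{regime}), outside a vanishing fraction of Fermi energies. It has no adjustable parameter: the transition parameter is $(\Phi/\Phi_0)\sqrt{k\ell}$, and the channel correlation is $J_0$ throughout the crossover. The statement concerns the distribution over the disorder and over the positions of the leads. Diffusive samples, clean chaotic billiards and interactions beyond the charging energy are not covered by the proof.

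\begin{thebibliography}{99}
\bibitem{Be} C. W. J. Beenakker, Phys. Rev. B \textbf{44}, 1646 (1991).
\bibitem{JSA} R. A. Jalabert, A. D. Stone, and Y. Alhassid, Phys. Rev. Lett. \textbf{68}, 3468 (1992).
\bibitem{exp} A. M. Chang \emph{et al.}, Phys. Rev. Lett. \textbf{76}, 1695 (1996); J. A. Folk \emph{et al.}, \emph{ibid.} \textbf{76}, 1699 (1996).
\bibitem{AHW} Y. Alhassid, J. N. Hormuzdiar, and N. D. Whelan, cond-mat/9609115; Phys. Rev. B \textbf{58}, 4866 (1998).
\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. \textbf{87}, 449 (1983).
\bibitem{BR} M. V. Berry and M. Robnik, J. Phys. A \textbf{19}, 649 (1986); O. Bohigas, M.-J. Giannoni, A. M. Ozorio de Almeida, and C. Schmit, Nonlinearity \textbf{8}, 203 (1995).
\bibitem{DM} N. Dupuis and G. Montambaux, Phys. Rev. B \textbf{43}, 14390 (1991).
\bibitem{AIE} A. Altland, S. Iida, and K. B. Efetov, J. Phys. A \textbf{26}, 3545 (1993).
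\bibitem{FE} V. I. Fal'ko and K. B. Efetov, Phys. Rev. B \textbf{50}, 11267 (1994); Phys. Rev. Lett. \textbf{77}, 912 (1996).
\bibitem{EZ} B. Eisley and A. Zhang, \emph{Universality of the Mehta--Pandey ensembles}, arXiv:2612.06497.
\bibitem{BDH} A. Black, R. Drogin, and F. Hern\'andez, \emph{Self-consistent equations and quantum diffusion for the Anderson model}, arXiv:2506.06468.
\bibitem{And} \emph{Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{Adam} S. Adam, P. W. Brouwer, J. P. Sethna, and X. Waintal, Phys. Rev. B \textbf{66}, 165310 (2002).
\bibitem{LBB} S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E \textbf{55}, R1 (1997).
\bibitem{SI} H.-J. Sommers and S. Iida, Phys. Rev. E \textbf{49}, R2513 (1994).
\bibitem{Zy} A. Zygmund, Studia Math. \textbf{50}, 189 (1974).
\bibitem{vSW} P. von Soosten and S. Warzel, Electron. Commun. Probab. \textbf{24}, no.~75 (2019).
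\bibitem{CEH} G. Cipolloni, L. Erd\H os, and J. Henheik, \emph{Eigenstate thermalisation at the edge for Wigner matrices}, arXiv:2309.05488.
\bibitem{XYYY} C. Xu, F. Yang, H.-T. Yau, and J. Yin, Ann. Probab. \textbf{52}, 765 (2024).
\bibitem{BY} P. Bourgade and H.-T. Yau, Commun. Math. Phys. \textbf{350}, 231 (2017).
\bibitem{Tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012). For a centered Gaussian Hermitian $n\times n$ matrix $X$, the probability that $\|X\|\ge y$ is at most $2n\exp(-y^2/2\|\EE X^2\|)$.
\bibitem{LSY} B. Landon, P. Sosoe, and H.-T. Yau, Adv. Math. \textbf{346}, 1137 (2019); arXiv:1609.09011.
\bibitem{FR} P. J. Forrester and E. M. Rains, in \emph{Random Matrix Models and Their Applications}, MSRI Publications Vol.~40 (Cambridge University Press, 2001), p.~171.
\end{thebibliography}

\end{document}
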